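# LIMITS ON SIMPLIFYING OPTIMAL SAMPLING LAWS FOR BI-OBJECTIVE SIMULATION OPTIMIZATION ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider bi-objective simulation optimization on $r$ independently simulated systems with light-tailed output, $p\ge2$ of which are Pareto optimal. The static allocation that maximizes the decay rate of the misclassification probability solves a concave program with order $rp$ constraints. We determine how far this program can be simplified in the worst case. Even with fixed normal marginals and zero correlations, dependence between the objectives can make it approximate fractional vertex cover on any bipartite graph with sides of size $r-p$ and $p-1$. Consequently, if $r\ge2p$, a rule that summarizes each non-Pareto system separately in $b$ bits can guarantee only a fraction $O(b/p)$ of the optimal rate. For $b\le p$, order $b\log r$ bits attain a fraction of order $b/p$, given the optimal rate within a factor $r$. Finally, for $\varepsilon\le1/18$, preserving the rate of every allocation within a factor $1+\varepsilon$ takes $\Theta(\min\{p,1/\varepsilon\})$ constraints per non-Pareto system for independent objectives, and $\Theta(\min\{p,1+(1-\rho)/\sqrt{\varepsilon(1+\rho)}\})$ for bivariate normal output with correlation $\rho$.

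## 1 INTRODUCTION

In bi-objective ranking and selection, a simulation budget is divided among finitely many systems in order to identify those that are non-dominated on two expected performance measures. Lee et al. (2010) give a heuristic allocation for normal output. Building on the large deviations analysis of Glynn and Juneja (2004) and the phantom Pareto systems of Hunter and McClosky (2016), Hunter and Feldman (2015) characterize the asymptotically optimal allocation for light-tailed output with dependent objectives. This allocation solves a concave maximization problem, called Problem $Q$, with one constraint for every pair of a non-Pareto system and a phantom. Because Problem $Q$ is large, they propose to seek a simpler allocation in the SCORE framework of Pasupathy et al. (2014), where each suboptimal system is represented by a score.

Later work carries out this program for normal output. Feldman and Hunter (2018) derive bi-objective SCORE allocations from a limit in which the number of non-Pareto systems grows, and Applegate et al. (2020) treat more objectives. In the bandit literature, crepon, Garivier, and Koolen (2024) evaluate the corresponding rate efficiently for identity covariance, while Kone, Jourdan, and Kaufmann (2025) avoid evaluating it by posterior sampling. We are not aware of earlier lower bounds on how much of Problem $Q$ must be retained.

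Our main result, Theorem 3, is a converse to the characterization of Hunter and Feldman. By changing only the dependence between the objectives, we can prescribe $(r-p)(p-1)$ constraints of Problem $Q$ independently of one another and to any accuracy. Each may be any linear constraint on its two allocation variables with coefficients in a given positive range. All marginals remain fixed and normal, and all correlations remain zero. Two limits follow.

- An allocation based on the exact marginals and covariance matrices cannot guarantee more than a fraction $1/(r-1)$ of the optimal rate. Equal allocation already guarantees $1/r$ (Corollary 2).
- When $r\ge2p$, scores computed separately for each non-Pareto system need order $p$ bits to guarantee a constant fraction of the optimal rate. Given that rate within a factor $r$, order $p\log r$ bits suffice in general, and order $\log r$ bits suffice for independent objectives (Theorems 4 and 5).

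For independent objectives and for bivariate normal output, we also find the worst-case number of constraints needed to preserve the rate function within a small relative error, up to absolute constants (Theorems 1 and 2). The resulting reductions are explicit and hold for every finite number of systems.

Our lower bounds concern static allocations in the worst case. Those for general dependence exploit the far tails of the output, and they do not contradict the limiting optimality of SCORE for normal output. The step from vertex cover to a bound on bits adapts hidden-element arguments of Dobzinski, Nisan, and Oren (2014) and Assadi and Khanna (2017). The latter prove a bound of the same form for vertex cover with randomly partitioned edges. What is new here is that two dependent objectives can encode an arbitrary bipartite graph.

### 1.1 Problem Statement

System $i$ has output $(G_i,H_i)$ with mean $(g_i,h_i)$, and both objectives are minimized. Let $I_i$ be the rate function of its sample mean, and let $I_i^g$ and $I_i^h$ be the marginal rate functions. Label the Pareto set $\mathcal P=\{1,\dots,p\}$ so that $g_1<\dots<g_p$ and $h_1>\dots>h_p$. Throughout, $2\le p<r$. With $g_{p+1}=h_0=\infty$, *phantom* $\ell$ is the point $(g_{\ell+1},h_\ell)$, for $\ell=0,\dots,p$.

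An allocation $\alpha$ is a probability vector of sampling proportions. The *exclusion* rate is

$$R_E(\alpha):=\min_{i,k\in\mathcal P,\ i\ne k}\ \inf_{x_k\le x_i,\ y_k\le y_i}\ \alpha_iI_i(x_i,y_i)+\alpha_kI_k(x_k,y_k).$$

For a non-Pareto system $j\in\mathcal P^c$, suppressing the index $j$, define

$$w_\ell=(u_\ell,v_\ell):=(g_j-g_{\ell+1},\ h_j-h_\ell),\qquad J(x):=I_j\big((g_j,h_j)-x\big).$$

Thus $u_\ell$ decreases in $\ell$, $v_\ell$ increases, and $u_p=v_0=-\infty$. The *inclusion* rate for system $j$ and phantom $\ell$ is

$$R_{j\ell}(\alpha):=\inf_{x,d\in\mathbb R^2:\ x+d\ge w_\ell}\ \alpha_jJ(x)+\alpha_{\ell+1}I^g_{\ell+1}(g_{\ell+1}+d_1)+\alpha_\ell I^h_\ell(h_\ell+d_2).\tag{1}$$

Vector inequalities are componentwise, terms for systems $0$ and $p+1$ are omitted, and infima run over points where the rate functions are finite. We call the expression being minimized the *cost*.

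Under the assumptions below, Hunter and Feldman (2015, Theorem 2) show that, for $\alpha>0$, the probability of misidentifying the Pareto set from the sample means decays exponentially in the budget at rate

$$z(\alpha):=\min\Big(R_E(\alpha),\ \min_{j\in\mathcal P^c}\min_{0\le\ell\le p}R_{j\ell}(\alpha)\Big).$$

Problem $Q$ is to maximize $z$, with one constraint for each rate in this minimum. Let $z^*\in(0,\infty)$ be its value, and call $z(\alpha)/z^*$ the *efficiency* of $\alpha$.

Each rate is an infimum of nonnegative linear functions of $\alpha$. It is therefore concave, upper semicontinuous, nondecreasing, and positively homogeneous on $[0,\infty)^r$. In particular, equal allocation has efficiency at least $1/r$.

We ask how many constraints are needed to approximate $z$, and how much information about each system is needed to find an efficient allocation.

### 1.2 Assumptions

We use the assumptions of Hunter and Feldman (2015), specialized to independent replications.

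**Assumption 1** Replications are independent and identically distributed within each system, and independent across systems.

**Assumption 2** No Pareto system has the same mean as another system on either objective.

**Assumption 3** The cumulant generating function of each $(G_i,H_i)$ is finite near the origin, is steep, and is smooth and strictly convex on the interior of its domain. The interior of the range of its gradient contains the convex hull of all $r$ means.

See Dembo and Zeitouni (1998) for background. Every law we construct has support $\mathbb R^2$ and an everywhere finite moment generating function, and hence satisfies Assumption 3.

## 2 DELETING CONSTRAINTS FROM PROBLEM Q

For a set $K$ of pairs $(j,\ell)$, let $z_K$ be the minimum of $R_E$ and the rates $R_{j\ell}$ with $(j,\ell)\in K$. Write $K_j:=\{\ell:(j,\ell)\in K\}$. We call $K$ *$\varepsilon$-sufficient* if $z_K(\alpha)\le(1+\varepsilon)z(\alpha)$ for all $\alpha\ge0$. In that case, any allocation maximizing $z_K$ has efficiency at least $1/(1+\varepsilon)$.

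### 2.1 Exclusion Constraints

The following Lemma 1 reduces the exclusion constraints to $2(p-1)$ constraints that involve only marginal laws. For normal output with identity covariance, a reduction to order $p$ comparisons appears in crepon, Garivier, and Koolen (2024).

**Lemma 1** The rate $R_E(\alpha)$ is the minimum, over $\ell=1,\dots,p-1$, of

$$\inf_{x'\le x}\ \alpha_\ell I^g_\ell(x)+\alpha_{\ell+1}I^g_{\ell+1}(x')\qquad\text{and}\qquad\inf_{y\le y'}\ \alpha_\ell I^h_\ell(y)+\alpha_{\ell+1}I^h_{\ell+1}(y').$$

*Proof.* Take positions of systems $\ell$ and $\ell+1$ that violate their strict order on one objective. Move both systems linearly from their means to these positions. At some time they tie on that objective, so one weakly dominates the other. By convexity, the cost at that time is at most the final cost. Hence $R_E$ is at most each displayed rate.

Conversely, take positions at which one Pareto system weakly dominates another, and leave the remaining systems at their means. The strict order of the Pareto systems then fails on some objective, so it fails for an adjacent pair. The cost of that pair is at most the total cost. ∎

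Define the spacings $U_\ell:=u_\ell-u_{\ell+1}$ for $\ell\le p-2$, and $V_\ell:=v_\ell-v_{\ell-1}$ for $\ell\ge2$. If $R_E(\alpha)\ge1$, Lemma 1 gives

$$\alpha_{\ell+1}I^g_{\ell+1}(g_{\ell+1}+d_1)\ge1\ \text{ for }d_1\ge U_\ell,\qquad \alpha_\ell I^h_\ell(h_\ell+d_2)\ge1\ \text{ for }d_2\ge V_\ell.\tag{2}$$

Thus the exclusion constraints prevent a phantom from moving past its neighbors at low cost.

### 2.2 Inclusion Constraints That Suffice

For $\rho\in(-1,1)$ and $\varepsilon>0$, define

$$\Psi(\rho,\varepsilon):=\frac{1-\rho}{\sqrt{\varepsilon(1+\rho)}}.$$

**Theorem 1** Let $\varepsilon>0$. In each case below, there is an $\varepsilon$-sufficient set $K$ for which $K_j$ depends only on $\varepsilon$, the means, and the law of system $j$.

(i) If each non-Pareto system has independent objectives, then $|K_j|\le3+2/\varepsilon$.

(ii) If all systems are bivariate normal, and system $j$ has correlation $\rho_j$, then $|K_j|\le5+3\Psi(\rho_j,\varepsilon)$.

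*Proof.* Fix $j$. Let $S:=\min_\ell\inf_{x\ge w_\ell}J(x)$, which is positive and finite, and let $\ell^*$ attain the minimum. We always put $\ell^*$ in $K_j$. By homogeneity, it suffices to assume $z_K(\alpha)=1$ and show that every omitted rate is at least $1/(1+\varepsilon)$. Then (2) holds, and $\alpha_jS\ge R_{j\ell^*}(\alpha)\ge1$.

(i) Here $J(x)=J_1(x_1)+J_2(x_2)$. With $u_{p+1}=v_{-1}=-\infty$, put

$$f_\ell:=\min\Big(S,\inf_{x_1\ge u_\ell}J_1(x_1)\Big),\qquad f'_\ell:=\min\Big(S,\inf_{x_2\ge v_\ell}J_2(x_2)\Big).$$

Both sequences lie in $[0,S]$. The first is nonincreasing, the second is nondecreasing, and $f_\ell+f'_\ell\ge S$.

Add to $K_j$ every $\ell$ with $f_{\ell+1}+f'_{\ell-1}<S/(1+\varepsilon)$. Each such $\ell$ satisfies

$$(f_\ell-f_{\ell+1})+(f'_\ell-f'_{\ell-1})>S\varepsilon/(1+\varepsilon).$$

The left sides sum to at most $2S$, so at most $2+2/\varepsilon$ indices are added.

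Now let $\ell\notin K_j$. By (2), a feasible point of (1) with cost below $1$ has $x_1\ge u_{\ell+1}$ and $x_2\ge v_{\ell-1}$. Its cost is therefore at least $\alpha_j(f_{\ell+1}+f'_{\ell-1})\ge1/(1+\varepsilon)$.

(ii) Write $\rho=\rho_j$, let $\Sigma$ be the correlation matrix of system $j$, and put $\|x\|^2:=x^\top\Sigma^{-1}x$. Rescale the two objectives so that $J(x)=S\|x\|^2$. Then $\alpha_jJ(x)\ge\|x\|^2\ge\max(x_1^2,x_2^2)$, and

$$\|x\|\ge1\quad\text{whenever }x\ge w_\ell\text{ for some }\ell.\tag{3}$$

Since $\|(1,\rho)\|=1$, property (3) shows that $u_\ell<1$ implies $v_\ell\ge\rho$. Likewise, $v_\ell<1$ implies $u_\ell\ge\rho$. In particular, $u_0\ge1$ and $v_p\ge1$.

Let $s$ be the last index with $u_s\ge1$, and let $s'$ be the first with $v_{s'}\ge1$. For $s<\ell<s'$, we have $w_\ell\in[\rho,1)^2$. Put $\delta:=\sqrt{\varepsilon(1+\rho)/2}$ and

$$K_j:=\{\ell^*,s,s+1,s'-1,s'\}\cup\{\ell:\ s+2\le\ell\le s'-2,\ \max(U_\ell,V_\ell)>\delta\}.$$

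Over the range $s+2\le\ell\le s'-2$, each sequence of spacings sums to at most $1-\rho$. Hence $|K_j|\le5+2(1-\rho)/\delta\le5+3\Psi(\rho,\varepsilon)$.

The Pareto terms in (1) are quadratic. By (2), they are at least $d_1^2/U_\ell^2$ and $d_2^2/V_\ell^2$ whenever these spacings are defined. If $\ell<s$, then $x_1+d_1\ge u_\ell\ge1+U_\ell$, so the cost is at least

$$x_1^2+d_1^2/U_\ell^2\ \ge\ (1+U_\ell)^2/(1+U_\ell^2)\ \ge\ 1.$$

The case $\ell>s'$ is symmetric.

Every other omitted index has $U_\ell,V_\ell\le\delta$. With $e:=\max(|d_1|,|d_2|)$, the cost is then at least $\|x\|^2+e^2/\delta^2$. Also $x+e(1,1)\ge w_\ell$, and $\|(1,1)\|^2=2/(1+\rho)$. By (3) and the Cauchy–Schwarz inequality,

$$1\le\big(\|x\|+\sqrt\varepsilon\,e/\delta\big)^2\le(1+\varepsilon)\big(\|x\|^2+e^2/\delta^2\big).\qquad∎$$

Theorem 1 implies that, at fixed accuracy, $O(r)$ constraints suffice for independent objectives. The same holds for normal output with correlations bounded away from $-1$.

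### 2.3 Inclusion Constraints That Are Necessary

The following Theorem 2 shows that both bounds in Theorem 1, capped at $p+1$, have the correct order. Note that every $K_j$ must be nonempty, as is seen by letting $\alpha_j\to0$.

**Theorem 2** Let $2\le p<r$ and $0<\varepsilon\le1/18$.

(i) There is an instance with independent objectives in which every $\varepsilon$-sufficient $K$ has $|K_j|\ge\lfloor\frac12\min\{p,1/(16\varepsilon)\}\rfloor$ for all $j\in\mathcal P^c$.

(ii) For each $\rho\in(-1,1)$, there is a bivariate normal instance, with a common covariance matrix of correlation $\rho$, in which every $\varepsilon$-sufficient $K$ has $|K_j|\ge\lfloor\frac12\min\{p,\Psi(\rho,\varepsilon)/14\}\rfloor$ for all $j\in\mathcal P^c$.

*Proof.* Let $q$ be the integer part of the relevant minimum. We may assume $q\ge2$. Write $\rho=\cos\omega$ with $0<\omega<\pi$, taking $\rho=0$ in part (i). Give every non-Pareto system the law $N(0,\Sigma/2)$, so that $J(x)=\|x\|^2$ in the notation above.

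*The means.* Choose angles $\varphi_1<\dots<\varphi_{q-1}$ in $[\omega/3,2\omega/3]$, spaced by $\omega/(3q)$, and put

$$w_\ell:=(\cos\varphi_\ell,\ \cos(\omega-\varphi_\ell)),\qquad1\le\ell<q.$$

Shift the angles if necessary so that no coordinate is zero. For the remaining finite coordinates, put $u_0:=2$, and put $u_\ell:=-\ell$ and $v_\ell:=\ell$ for $\ell\ge q$. System $i\le p$ has mean $(-u_{i-1},-v_i)$.

With $\kappa:=\sin^2(\omega/3)$, adjacent Pareto means differ by at least $\Delta:=\kappa/q$ on each objective. For $1\le\ell<q$,

$$\|w_\ell\|=1,\qquad\Sigma^{-1}w_\ell=(\sin(\omega-\varphi_\ell),\ \sin\varphi_\ell)/\sin\omega\ \ge\ 0.$$

Every other $w_\ell$ has a coordinate of at least $2$, so (3) holds. In particular, each $w_\ell$ has a positive coordinate. The first system $i$ with $v_i>0$ therefore dominates the origin, and the Pareto set is $\{1,\dots,p\}$.

*A criterion.* Fix $j\in\mathcal P^c$ and $1\le i<q$, and set $\alpha_j=1$. We will choose Pareto laws, not depending on $i$ or $j$, and a value of $\alpha_i$ such that

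(a) moving system $i$ by at least $\min(\Delta,\sin\omega)-o(1)$ on one objective costs at least $1-o(1)$;

(b) $R_{ji}(\alpha)\le1-\varepsilon$, whatever the other components of $\alpha$.

Let those other components tend to infinity. At points of cost at most $1$, the displacements of all systems other than $i$ and $j$ then tend to zero. Such points must satisfy the following.

- For an exclusion rate, system $i$ moves by at least $\Delta-o(1)$ on one objective.
- For $R_{j'\ell}$ with $j'\ne j$, system $i$ moves by at least $\sin\omega-o(1)$ on one objective. This follows from (3), since $\|(1,0)\|=\|(0,1)\|=1/\sin\omega$.
- For $R_{j\ell}$ with $\ell\notin\{i-1,i\}$, property (3) gives $\|x\|\ge1-o(1)$.

By (a), all these rates have lower limit at least $1$. Since $(1+\varepsilon)(1-\varepsilon)<1$, property (b) forces $K_j$ to contain $i-1$ or $i$. This holds for every $1\le i<q$, so $|K_j|\ge\lfloor q/2\rfloor$.

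*Part (i).* Here $\Delta=1/(4q)$ and $v_i\ge1/2$. Let each Pareto objective, independently, equal its mean plus a fair random sign times $\Delta/2$, plus independent $N(0,\tau^2)$ noise. Its rate function at displacement $e$ is at most $\log2$ when $e=\Delta/2$. It is at least $(|e|-\Delta/2)^2/(2\tau^2)$ when $|e|\ge\Delta/2$.

Take $\alpha_i=\Delta/4$. Then (a) holds for small $\tau$. Choosing $d=(0,\Delta/2)$ and $x=w_i-d$ gives (b), since

$$R_{ji}\le1-\frac\Delta2+\frac{\Delta^2}4+\frac{\Delta\log2}4\le1-\frac\Delta4\le1-\varepsilon.$$

*Part (ii).* Give the Pareto systems covariance $\Sigma/2$, and take $\alpha_i=1/\Delta^2+1/\sin^2\omega$. Then (a) holds. Choosing $d=(0,e)$ and $x=w_i-d$, and minimizing over $e$, gives

$$R_{ji}\le1-\frac{\sin^2\varphi_i}{2+\sin^2\omega/\Delta^2}.$$

We have $\sin^2\varphi_i\ge\kappa\ge\frac49\sin^2(\omega/2)=\frac29(1-\rho)$. The reciprocal of the subtracted term is therefore at most

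$$\frac2\kappa+\frac{q^2(1-\rho^2)}{\kappa^3}\le\frac9{1-\rho}+\frac{92q^2}{\varepsilon\Psi^2}.$$

The last term is at most $1/(2\varepsilon)$ because $q\le\Psi/14$. So is the preceding term, because $1-\rho\ge18\varepsilon$. Indeed, this inequality is immediate for $\rho\le0$, while for $\rho>0$ the bound $\Psi\ge28$ gives $1-\rho\ge28\sqrt\varepsilon$. Thus (b) holds. ∎

In particular, as $\rho\to-1$, about half of all inclusion constraints become necessary, even with a common covariance matrix.

## 3 PROBLEM Q UNDER GENERAL DEPENDENCE

A bivariate normal system is described by five parameters, however many of its constraints matter. We now show that without joint normality, its constraints can be unrelated to one another.

### 3.1 Prescribing the Rate Function

Given positive coefficients $a_{j\ell}$ and $c_{j\ell}$, define

$$F(\alpha):=\min_{j\in\mathcal P^c}\ \min_{1\le\ell\le p-1}\ (a_{j\ell}\alpha_j+c_{j\ell}\alpha_\ell).$$

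Up to scaling, maximizing $F$ is a general covering linear program on the edges of a complete bipartite graph.

**Theorem 3** Let $2\le p<r$, $L\ge1$, and $0<\varepsilon<1$. There exist means for all systems, normal laws with independent objectives for the Pareto systems, and a constant $T>0$ with the following property. For every choice of coefficients in $[1,L]$, there are laws for the non-Pareto systems such that Assumptions 1–3 hold and:

(i) the law of system $j$ depends only on its own coefficients $(a_{j\ell},c_{j\ell})_\ell$, has standard normal marginals and zero correlation, and is within total variation distance $\varepsilon$ of the standard bivariate normal law;

(ii) $z(\alpha)\le TF(\alpha)$ for every allocation $\alpha$;

(iii) $z(\alpha)\ge(1-\varepsilon)TF(\alpha)$ for every allocation with $\min_i\alpha_i\ge\varepsilon/r$.

The idea is to place the phantoms on a very flat parabola, and to give system $j$ a little mass on a tangent segment just short of each phantom. The mass determines $a_{j\ell}$. The remaining distance must be covered by Pareto system $\ell$, and it determines $c_{j\ell}$.

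*Proof.* Fix $A\ge2$, large in terms of $\varepsilon$, and put $D:=A+p+1$. Choose $T>0$ so that $4pe^{-T}\le\phi(D+p)/2$, where $\phi$ is the standard normal density. A parameter $t>0$ is chosen last, small in terms of $r,p,L,\varepsilon,A,T$. In particular, assume $t^2p^2\le1/4$, $t^3\sqrt L\le1/4$, and $\zeta:=\exp(-t^{-7})\le1/2$.

*Step 1: the means and the Pareto laws.* All non-Pareto systems have mean zero. Put $u_0=v_p=1/t$ and

$$w_\ell:=(D-\ell,\ D+\ell-t^2\ell^2),\qquad1\le\ell\le p-1.$$

System $i\le p$ is normal with mean $(-u_{i-1},-v_i)$ and covariance $\operatorname{diag}(t^8,\ t^6/(2T))$. For small $t$, these means are negative and correctly ordered, with spacings at least $1/2$. Hence they form the Pareto set, and Assumption 2 holds.

*Step 2: the law of system $j$.* We specify the law of $X:=-(G_j,H_j)$, whose rate function is $J$. For $1\le k\le p-1$, define the segment

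$$\Gamma_k:=\big\{w_k-(0,t^3\sqrt{c_{jk}})+s(-1,\ 1-2t^2k):\ |s|\le1/4\big\}.$$

Let $\mu_1$ spread mass $e^{-Ta_{jk}}$ uniformly on each $\Gamma_k$, and the same mass on its mirror image under $(x_1,x_2)\mapsto(-x_2,-x_1)$.

Let $\nu$ be the first marginal of $\mu_1$. It is supported on $A<|x|\le D+p$ and has density at most $4pe^{-T}$. Therefore $\nu\le\gamma$, where $\gamma:=(1-\zeta)N(0,1)$. The second marginal of $\mu_1$ is the reflection of $\nu$ about zero.

The law of $X$ is $\mu_1+\mu_2+\mu_3+\mu_4$, where

- $\mu_2$ is the image of $\gamma|_{\{|x|>A\}}-\nu$ under $x\mapsto(x,-x)$;
- $\mu_3$ is a measure on $[-A,A]^2$, specified below, with both marginals equal to $\gamma|_{[-A,A]}$;
- $\mu_4$ is $\zeta$ times the standard bivariate normal law.

Both marginals of $\mu_1+\mu_2$ equal $\gamma|_{\{|x|>A\}}$, so $X$ has standard normal marginals. The part $\mu_4$ gives it full support. Since $A\ge2$,

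$$\Big|\int x_1x_2\,d(\mu_1+\mu_2)\Big|\le\int_{|x|>A}x^2\,d\gamma\le\int_{|x|\le A}x^2\,d\gamma.$$

We can thus make the covariance zero by taking $\mu_3$ to be a mixture of the product coupling with either the diagonal or the antidiagonal coupling. As $A\to\infty$, the weight on the latter coupling tends to zero, uniformly in the coefficients. So for large $A$ and small $t$, the law of $X$ is within $\varepsilon$ of the standard bivariate normal law. This proves (i).

*Step 3: the upper bound.* Fix $1\le\ell\le p-1$, and write $a=a_{j\ell}$ and $c=c_{j\ell}$. Let $\bar x$ be the midpoint of $\Gamma_\ell$. Jensen's inequality on that segment gives $\log\mathrm E[e^{\langle\theta,X\rangle}]\ge-Ta+\langle\theta,\bar x\rangle$ for every $\theta$. Hence $J(\bar x)\le Ta$.

Taking $x=\bar x$ and $d=(0,t^3\sqrt c)$ in (1) yields $R_{j\ell}(\alpha)\le T(a\alpha_j+c\alpha_\ell)$. This proves (ii).

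*Step 4: the lower bound.* Let $\min_i\alpha_i\ge\varepsilon/r$, and put

$$n_\ell:=(1-2t^2\ell,\ 1),\qquad\lambda:=2T\sqrt c\,\alpha_\ell/\alpha_j,\qquad\theta:=\lambda t^{-3}n_\ell\ \ge\ 0.$$

The number $\lambda$ lies in a compact subset of $(0,\infty)$ that does not depend on $t$. All limits below are as $t\to0$, uniformly in $\alpha$ and the coefficients.

Consider the contributions to $M:=\mathrm E[e^{\langle\theta,X-w_\ell\rangle}]$.

- The segment $\Gamma_\ell$ is orthogonal to $n_\ell$ and contributes exactly $e^{-Ta-\lambda\sqrt c}$.
- For $k\ne\ell$, direct calculation gives $\langle n_\ell,w_k-w_\ell\rangle=-t^2(k-\ell)^2$. On $\Gamma_k$, therefore,
$$\langle n_\ell,x-w_\ell\rangle\le-t^2(k-\ell)^2+t^2|k-\ell|/2\le-t^2/2.$$
Together these segments contribute at most $e^{-\lambda/(2t)}$.
- On the mirror images and on $[-A,A]^2$, both coordinates are at most $A$. Both coordinates of $w_\ell$ exceed $A+1$, so these parts contribute at most $\exp(-\lambda t^{-3})$.
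- Since $\langle\theta,(x,-x)\rangle=-2\lambda\ell x/t$, the part $\mu_2$ contributes at most $\exp(2\lambda^2\ell^2t^{-2}-\lambda t^{-3})$.
- The part $\mu_4$ contributes at most $\exp(\lambda^2t^{-6}-t^{-7})$.

All contributions but the first tend to zero, so $-\log M=Ta+\lambda\sqrt c-o(1)$.

At a feasible point of (1), we have $J(x)\ge\langle\theta,x-w_\ell\rangle-\log M\ge-\langle\theta,d\rangle-\log M$. Consequently,

$$\begin{aligned}R_{j\ell}(\alpha)&\ge-\alpha_j\log M+\inf_d\Big(\frac{\alpha_{\ell+1}d_1^2}{2t^8}+\frac{T\alpha_\ell d_2^2}{t^6}-\alpha_j\langle\theta,d\rangle\Big)\\&\ge\alpha_j(Ta+\lambda\sqrt c)-\frac{\alpha_j^2\lambda^2t^2}{2\alpha_{\ell+1}}-\frac{\alpha_j^2\lambda^2}{4T\alpha_\ell}-o(1)\\&=T(a\alpha_j+c\alpha_\ell)-o(1).\end{aligned}$$

The rates $R_{j0}$ and $R_{jp}$ compare normal marginals whose means differ by $1/t$, so they tend to infinity. By Lemma 1, so does $R_E$, because the Pareto variances vanish while the spacings remain at least $1/2$. Since $2\varepsilon/r\le F(\alpha)\le L$, part (iii) follows for small $t$. ∎

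### 3.2 Consequences for the Optimal Allocation

Theorem 3 lets the optimal rate encode the size of a maximum matching in any bipartite graph.

**Corollary 1** Let $\mathcal G$ be a bipartite graph between $\mathcal P^c$ and $\{1,\dots,p-1\}$ whose largest matching has size $m\ge1$. Apply Theorem 3 with $L=r/\varepsilon$, setting $a_{j\ell}=c_{j\ell}=1$ on edges and $a_{j\ell}=c_{j\ell}=L$ elsewhere. Then

$$(1-\varepsilon)^2\,T/m\le z^*\le T/m,\qquad z(\alpha)\le T(\alpha_j+\alpha_\ell)\ \text{ for every edge }(j,\ell).$$

*Proof.* The edge bound follows from part (ii). Summing it over a maximum matching gives $z^*\le T/m$.

By König's theorem, $\mathcal G$ has a vertex cover of size $m$. Spread mass $1-\varepsilon$ equally over this cover and mass $\varepsilon$ equally over all systems. Then $F\ge(1-\varepsilon)/m$, and part (iii) applies. ∎

The next corollary concerns allocations computed from marginal laws and covariance matrices, as when a bivariate normal model is assumed.

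**Corollary 2** For every $2\le p<r$ and $\delta>0$, there are $r-1$ instances with the same normal marginals and zero correlations such that every allocation has efficiency at most $1/(r-1)+\delta$ on one of them.

*Proof.* Fix $C\ge1$ and let $L=Cr/\varepsilon$. For each system $i\ne p$, choose a pair $(j,\ell)$ containing $i$. In that pair, give $\alpha_i$ the coefficient $C$ and the other variable the coefficient $1$. Set all remaining coefficients to $L$.

In the resulting instance, $z(\alpha)\le T(C\alpha_i+1)$. Placing mass $1-\varepsilon$ on system $i$ and spreading the rest equally shows that $z^*\ge(1-\varepsilon)^2TC$.

Every allocation has $\alpha_i\le1/(r-1)$ for some $i\ne p$. Its efficiency on that instance is at most $(1/(r-1)+1/C)/(1-\varepsilon)^2$. Take $C$ large and $\varepsilon$ small. ∎

Thus, in the worst case, exact knowledge of all marginals and correlations offers almost no improvement over equal allocation.

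## 4 SCORE-BASED ALLOCATION STRATEGIES

Corollary 2 leaves open the possibility that a short score, computed from the full joint law of a system, captures what matters.

To formalize this, let the *public information* consist of all means, the laws of the Pareto systems, a random seed, and a number $z_0$ with $z_0\le z^*\le rz_0$. The number $z_0$ fixes the scale of the problem.

A *$b$-bit score rule* assigns each non-Pareto system $j$ a score in $\{0,1\}^b$. The score may be any function of $j$, the joint law of system $j$, and the public information. The allocation may be any function of the scores and the public information. We impose no limit on computation.

### 4.1 A Limit on Efficiency

**Theorem 4** Let $b\ge1$ and $N:=\min(p-1,r-p)$. For every $b$-bit score rule, there are an instance with normal marginals and zero correlations, and a valid $z_0$, for which the efficiency is at most $600b/N$ with probability at least $1/2$. This remains true if all marginal laws and covariance matrices are public.

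*Proof.* Put $k:=64b$. We may assume $k\le N$, since otherwise the bound exceeds $1$.

Use the instances of Corollary 1 with $\varepsilon=1/20$. Since $m\le r/2$, the value $z_0=T/r$ is valid for every nonempty graph. The public information, marginals, and covariance matrices are the same for all these instances. Once the seed is fixed, the score of system $j$ is therefore a function of its set of neighbors. Fix the seed.

*Two random graphs.* Choose $k$ disjoint groups in $\{1,\dots,p-1\}$, each of size $\lfloor(p-1)/k\rfloor$. Together they contain at least $N/2$ elements. Independently, draw $\tau_i$ uniformly from group $i$, and draw fair bits $\xi_{ji}$ for $j\in\mathcal P^c$ and $i\le k$. In the *reference graph*, system $j$ has neighbors $\{\tau_i:\xi_{ji}=1\}$.

Next draw a uniform non-Pareto system $j^*$, a uniform group $i^*$, and a uniform element $\sigma$ of that group. The *planted graph* is the reference graph with one change: the neighbors of $j^*$ in group $i^*$ are replaced by $\{\sigma\}$.

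The planted graph contains the edge $(j^*,\sigma)$ and has the vertex cover $\{\tau_1,\dots,\tau_k,\sigma\}$. By Corollary 1, the efficiency of $\alpha$ on it is at most

$$(k+1)(\alpha_{j^*}+\alpha_\sigma)/(1-\varepsilon)^2.\tag{4}$$

*The scores barely distinguish the graphs.* In the reference graph, let $P_j^\tau$ be the law of the score of $j$ given $\tau=(\tau_1,\dots,\tau_k)$. Let $P^\tau_{j,i,e}$ be its law given also $\xi_{ji}=e$. Let $\delta_j(\tau,i)$ be the total variation distance between $P^\tau_{j,i,0}$ and $P^\tau_{j,i,1}$. Each of these laws is at distance $\delta_j(\tau,i)/2$ from their average $P_j^\tau$.

Given $\tau$, Pinsker's inequality shows that the mutual information between the score and $\xi_{ji}$ is at least $\delta_j(\tau,i)^2/2$. Because the bits are independent, these mutual informations sum to at most $b\log2$. Hence

$$\frac1k\sum_{i=1}^k\delta_j(\tau,i)\le\sqrt{\frac{2b\log2}{k}}<\frac16.\tag{5}$$

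Condition on $(\tau,j^*,i^*,\sigma)$, and let $\tau'$ be $\tau$ with entry $i^*$ replaced by $\sigma$. In both graphs the scores are conditionally independent, and only the score of $j^*$ changes its law. That law is $P^\tau_{j^*}$ in the reference graph and $P^{\tau'}_{j^*,i^*,1}$ in the planted graph. Since $P^{\tau'}_{j^*,i^*,0}=P^\tau_{j^*,i^*,0}$, the distance between them is at most

$$\delta_{j^*}(\tau',i^*)+\delta_{j^*}(\tau,i^*)/2.$$

The triples $(\tau',j^*,i^*)$ and $(\tau,j^*,i^*)$ have the same distribution. By (5), the joint laws of $(j^*,\sigma)$ and all the scores under the two graphs are therefore within total variation distance $1/4$.

*Conclusion.* When the rule receives the scores of the reference graph, its output $\alpha$ is independent of $(j^*,\sigma)$. Hence $\mathrm E[\alpha_{j^*}+\alpha_\sigma]\le2/N$. By Markov's inequality, $\alpha_{j^*}+\alpha_\sigma\le8/N$ with probability at least $3/4$.

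Under the planted graph, this event has probability at least $1/2$, and on it (4) is at most $600b/N$. Since this holds for every seed, averaging gives one planted graph on which it holds with probability at least $1/2$ over the seed. ∎

### 4.2 A Nearly Matching Strategy

The following Theorem 5 shows that, for $r\ge2p$, the number of bits in Theorem 4 is correct up to a factor of order $\log r$. The proof groups phantoms into blocks, as is done with vertices in algorithms for vertex cover (see, e.g., Dark and Konrad 2020).

**Theorem 5** Let Assumptions 1–3 hold, and put $\eta:=\lceil2\log_2r\rceil+1$.

(i) For each integer $1\le k\le p+1$, a deterministic score rule with $b=2\eta k$ has efficiency at least $k/(26(p+1))$ on every instance.

(ii) A deterministic score rule with $b=O(\log r)$ has efficiency at least $1/26$ on every instance whose non-Pareto systems have independent objectives.

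*Proof.* Put $B:=1/z^*$, and let $n^*$ be $B$ times an optimal allocation. Then $z(n^*)=1$ and $\sum_in_i^*=B$.

Define the grid $Y:=\{2^{-i}/z_0:0\le i<\eta\}$. Its largest element is at least $B$, and its smallest is at most $B/r$. Thus any $y\in[0,B]$ can be rounded up to a grid point no larger than $2y+B/r$.

(i) Partition the phantoms into $k$ consecutive blocks of size at most $s:=\lceil(p+1)/k\rceil$. Each block involves at most $s+1$ Pareto systems, and each Pareto system is involved in at most two blocks.

For each block, the score of system $j$ records a set of pairs $(y,y')\in Y^2$. A pair is recorded if all rates $R_{j\ell}$ in the block are at least $1$ when system $j$ has weight $y$ and the Pareto systems have weight $y'$. This set is closed upward, so its boundary is a lattice path, which takes $2\eta$ bits.

From the scores, choose grid values $y_j$ for the non-Pareto systems and $y'_\beta$ for the blocks. Choose them to minimize $\sum_jy_j+\sum_\beta y'_\beta$, subject to every pair $(y_j,y'_\beta)$ being recorded.

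One feasible choice rounds up $n_j^*$ for each $j$, and rounds up the largest Pareto weight $n_i^*$ involved in each block. There are at most $r+1$ variables, so the minimum is at most $4B+(r+1)B/r\le6B$.

Give system $j$ the weight $y_j$, and give each Pareto system the sum of the values $y'_\beta$ of its blocks. Then add a vector of least total weight satisfying $R_E\ge1$. This vector is determined by the public information and has total weight at most $B$.

The resulting vector $n$ satisfies $z(n)\ge1$ and $\sum_in_i\le6(s+1)B+B\le13sB$. After normalization, its efficiency is at least $1/(13s)\ge k/(26(p+1))$.

(ii) Apply Theorem 1(i) with $\varepsilon=1$, so that $|K_j|\le5$. Use blocks of size $s=1$, and let the score list only the indices in $K_j$ and their recorded sets. This takes $O(\log r)$ bits. The same construction gives $z_K(n)\ge1$ with total weight at most $13B$. Hence $z(n)\ge1/2$, and the efficiency is at least $1/26$. ∎

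For example, let $r=2p$. Guaranteeing efficiency $1/26$ takes $O(\log p)$ bits per system when the objectives are independent. It takes $\Omega(p)$ bits when they are only known to be uncorrelated with normal marginals.

## 5 CONCLUDING REMARKS

We have shown that dependence between the objectives governs how far the optimal bi-objective sampling law can be simplified. Problem $Q$ reduces to $O(r)$ constraints at fixed accuracy for independent objectives, and for normal output with correlations bounded away from $-1$. Under general light-tailed dependence it contains bipartite vertex cover, so short scores computed separately for each system cannot be uniformly efficient.

We have not closed the factor $\log r$ between Theorems 4 and 5, and we have not optimized the constants. Theorem 4 also does not cover procedures that revise their scores after seeing a tentative allocation.
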